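# Sharp Approximation Ratios for Convex Relaxations of ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a two-layer ReLU network with weight decay is approximated by its randomized convex relaxation. For $n$ Gaussian samples in dimension $d$, with $c=n/d$ fixed, Kim and Pilanci bounded the ratio of the optimal values by $O(c^2\sqrt{\log n})$ and left open whether the logarithm can be removed. We remove it and show that the worst-case ratio is $\Theta(c^{3/2})$, with a sharp threshold at $\log_2 n$ sampled patterns. We then choose $O(c^3)$ patterns from the labels and reach the ratio $O(\sqrt c)$ in polynomial time. Both upper bounds hold for all labels and all regularization strengths, and $n$ may grow up to a constant multiple of $d^2$. Under a standard lattice assumption, no polynomial-time algorithm improves the exponent $1/2$ in this range.

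## 1. Introduction

Training a wide two-layer ReLU network with weight decay is equivalent to a convex program with one block of variables per activation pattern (Pilanci & Ergen, 2020). There are exponentially many patterns, so in practice one keeps a small random sample. Kim and Pilanci (2024) gave a guarantee for this practice. For Gaussian data with fixed $c=n/d$, and regularization that is not too strong, they showed that $O(c\log n)$ patterns lose at most a factor $O(c^2\sqrt{\log n})$.

This leaves two questions: what the relaxation really loses, and what every efficient algorithm must lose. Our answers are as follows.

- The Gaussian relaxation loses a factor $O(c^{3/2})$, with no logarithm. A one-neuron teacher attains this bound. The number of patterns we use, $O(c+\log n)$, is also optimal.
- For fixed $c$, a constant ratio needs only a restricted isometry property of the data.
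- A relaxation whose patterns depend on the labels loses only $O(\sqrt c)$, and only an absolute constant for random labels.
- If continuous learning with errors (CLWE) is hard, the ratio $c^{1/2-\varepsilon}$ cannot be reached in polynomial time when $n=d^{1+\theta}$, $0<\theta<1$.

Section 2 states the theorems. Sections 3 and 4 treat the Gaussian relaxation, first without and then with its cone constraints. Section 5 gives the new relaxation and Section 6 the hard instances. Proofs are in the appendices.

### 1.1. Prior and Related Work

**Convex relaxations of neural networks:** The closest work is Kim and Pilanci (2024), and we know of no later improvement of their bound. We keep their two-step plan, which builds on the cone decompositions of Mishkin et al. (2022). We also use their notion of cone sharpness and their rotation of a random cone. They suggested restricted isometry as a route to other distributions. Wang and Pilanci (2023) give guarantees for margin losses under geometric conditions on the two classes.

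**Memorization and greedy training:** Adding neurons one at a time goes back at least to Bengio et al. (2006); see Bach (2017) for the Frank–Wolfe view. Bubeck et al. (2020) use such a scheme to approximately fit bounded labels with total weight $\tilde O(\sqrt{n/d})$ in our scaling. They use biases, need fewer neurons when $c$ is large, and allow any polynomial $n$. Our construction fits exactly, has no biases or logarithms, and competes with the optimum for every label vector. One of its steps borrows the identity-perturbation idea from ellipsoid fitting (Kane & Diakonikolas, 2023).

**Tangent kernels:** Section 3 bounds the least eigenvalue of a tangent kernel. Montanari and Zhong (2022) do so with a polylogarithmic excess in width. Applying the theorem of Adamczak et al. (2011) to such kernels follows Soltanolkotabi et al. (2019) and Bombari et al. (2022).

**Hardness:** For worst-case data, Wang and Pilanci (2023) prove NP-hardness of a ratio near $1.006$ for margin losses. CLWE (Bruna et al., 2021) implies hardness of learning periodic neurons (Song et al., 2021) and ReLU networks with biases (Li et al., 2024). We take the periodic teacher from these works, and adapt it to bias-free networks and to the regularized training objective.

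## 2. Main Results

### 2.1. Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and let $y\in\mathbb R^n$ and $\beta>0$. The training problem is
$$
p_m^*=\min_{u_j,\alpha_j}\ \frac12\Big\|\sum_{j=1}^m (Xu_j)_+\alpha_j-y\Big\|^2+\frac\beta2\sum_{j=1}^m(\|u_j\|^2+\alpha_j^2),\qquad p^*=\inf_m p_m^*. \tag{1}
$$

**Convex reformulation:** A gate $g\in\mathbb R^d$ defines a pattern $D=\mathrm{diag}(\mathbb 1[Xg\ge0])$ and a cone $\mathcal K_D=\{u:(2D-I)Xu\ge0\}$, on which $(Xu)_+=DXu$. For a set $\mathcal D$ of patterns, let
$$
p(\mathcal D)=\min_{u_D,v_D\in\mathcal K_D}\ \frac12\Big\|\sum_{D\in\mathcal D}DX(u_D-v_D)-y\Big\|^2+\beta\sum_{D\in\mathcal D}(\|u_D\|+\|v_D\|). \tag{2}
$$
Using all patterns gives $p^*$. A feasible point of (2) rescales to a network with at most $2|\mathcal D|$ neurons and the same objective. Hence $p^*\le p_m^*\le p(\mathcal D)$ for $m\ge 2|\mathcal D|$, and our upper bounds also hold relative to $p_m^*$.

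**Gaussian relaxation:** This is (2) with the set $\mathcal D_P$ of patterns of $P$ independent $\mathcal N(0,I_d)$ gates.

**Assumption on the data (G):** The entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $d\le n\le d^2/C_0$ for a large constant $C_0$. The ratio $c=n/d$ need not be bounded.

The letter $C$ denotes a positive absolute constant that may change between occurrences. "With overwhelming probability" (w.o.p.) means with probability at least $1-Ce^{-\sqrt n/C}$. Running time counts operations on real numbers, and "polynomial" means polynomial in $n$ and $\log(2+\|y\|/\beta)$.

### 2.2. Overview of Theoretical Results

**Theorem 2.1.** *Fix $\varepsilon\in(0,1]$, and let the constants in this theorem, including $C_0$, depend on $\varepsilon$. Assume (G) and $P\ge Cc$. With probability at least $1-2n2^{-P/(1+\varepsilon)}-Ce^{-\sqrt n/C}$, simultaneously for all $y$ and $\beta$,*
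$$p^*\le p(\mathcal D_P)\le C\,c^{3/2}\,p^*.$$
*If each gate $g$ is accompanied by $-g$, the same bound holds w.o.p.*

Neither the ratio nor the number of independent gates can be improved.

**Theorem 2.2.** *Assume (G).*

*(a) Let $y=(Xe_1)_+$ and $0<\beta\le nc^{-3/2}$. With probability at least $1-CPe^{-d/(Cc^2)}$, we have $p(\mathcal D_P)\ge c^{3/2}p^*/C$.*

*(b) Suppose $P<c$, or $P\le(1-\varepsilon)\log_2n$ for a fixed $\varepsilon>0$. With probability tending to one as $d\to\infty$, some $y$ has $p(\mathcal D_P)/p^*\to\infty$ as $\beta\to0$.*

For fixed $c$, the worst-case ratio therefore drops from infinity to $\Theta(c^{3/2})$ at $(1+o(1))\log_2n$ patterns. It stays there until exponentially many patterns have been sampled.

The next theorem is deterministic in $X$. We write $X_S$ for the rows indexed by $S$.

**Theorem 2.3.** *Let $n\ge d$ and $n/K\le k\le n$. Suppose the eigenvalues of $X_SX_S^T$ lie in $[0.9d,1.1d]$ whenever $|S|\le k$. If $n\ge C_K$ and $P\ge C_K\log(n/\delta)$, then with probability at least $1-\delta$ we have $p(\mathcal D_P)\le C_Kp^*$ for all $y,\beta$.*

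For fixed $c$, the hypothesis holds with high probability for i.i.d. standardized subexponential entries and for independent isotropic log-concave rows (Adamczak et al., 2011).

Using the labels to choose the patterns overcomes the barrier in Theorem 2.2.

**Theorem 2.4.** *There is a randomized polynomial-time algorithm for which, under (G), the following holds w.o.p. over $X$. For every $y$ and $\beta$, it returns w.o.p. a set $\mathcal D$ of at most $Cc^3$ patterns with*
$$p(\mathcal D)\le C\sqrt c\,\min\{p^*,\ \beta\|y\|_\infty\}.$$
*If $y$ is uniform on $\{\pm1\}^n$ and independent of $X$, then $p(\mathcal D)\le Cp^*$ w.o.p.*

Only the last theorem uses the following assumption.

**Hardness assumption (H):** Let $w$ be uniform on the unit sphere of $\mathbb R^k$. A *planted* sample is $(a,\ \sqrt k\,w^Ta+e \bmod 1)$, where $a\sim\mathcal N(0,I_k)$ and $e\sim\mathcal N(0,k^{-2\kappa})$. In a *null* sample the second entry is uniform and independent of $a$. For every constant $\kappa>0$, no $\mathrm{poly}(k)$-time algorithm distinguishes the two sources with constant advantage.

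This is CLWE with inverse-polynomial noise. Bruna et al. (2021) derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

**Theorem 2.5.** *Assume (H). Fix $\theta\in(0,1)$ and $\varepsilon>0$, and let $X$ be Gaussian with $n=\lceil d^{1+\theta}\rceil$. No polynomial-time algorithm has the following property for all large $d$: with probability $0.9$ over $X$, for every $y$ and $\beta$, it returns with probability $0.9$ a network, of any width, whose objective is at most $c^{1/2-\varepsilon}p^*$.*

### 2.3. Notations for Proof

For matrices, $\|\cdot\|$ is the operator norm. Let $\gamma_{\mathcal D}$ be the gauge and $h_{\mathcal D}$ the support function of
$$\mathrm{conv}\{\pm DXu:\ D\in\mathcal D,\ u\in\mathcal K_D,\ \|u\|\le1\}.$$
We drop the subscript when all patterns are used, so $h(\lambda)=\max_{\|u\|\le1}|\lambda^T(Xu)_+|$. Then
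$$p(\mathcal D)=\min_z\ \tfrac12\|z-y\|^2+\beta\gamma_{\mathcal D}(z).$$
Polarity and the bound $\|z\|\le\|X\|\gamma(z)$ give
$$
h_{\mathcal D}\ge r\|\cdot\|\quad\Longrightarrow\quad\gamma_{\mathcal D}\le\|\cdot\|/r\quad\text{and}\quad p(\mathcal D)\le(\|X\|/r)\,p^*. \tag{3}
$$
If $\lambda^Ty>0$, splitting according to whether $\lambda^Tz\le\lambda^Ty/2$ gives
$$
p(\mathcal D)\ge\min\Big\{\frac{(\lambda^Ty)^2}{8\|\lambda\|^2},\ \frac{\beta\,\lambda^Ty}{2h_{\mathcal D}(\lambda)}\Big\}. \tag{4}
$$

### 2.4. Overall Proof Strategy

The ratio $c^{3/2}$ has two sources. Without cone constraints, random patterns reach correlation of order $\sqrt d$ with every unit vector $\lambda$, whereas the best neuron may reach $\sqrt n$. This costs $\sqrt c$. A random cone has angular radius $O(1/c)$, and this costs a further factor $c$.

The new algorithm avoids the second loss by constructing well-correlated neurons directly. It uses random cones only to remove a small final residual.

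## 3. Guarantees Without the Cone Constraints

Without the constraints, the support function is $\max_j\|X^TD_j\lambda\|$. Matrix Chernoff bounds need $c\log n$ patterns to control it. We instead condition on the gates and use the independence of the samples.

**Lemma 3.1.** *Let $n\le d^2$ and $r\ge d/3$. Let $\sigma_i\in\mathbb R^q$ and $z_i\sim\mathcal N(0,I_r)$, $i\le n$, be mutually independent, with $\|\sigma_i\|^2=q$ and $\|a^T\sigma_i\|_{\psi_2}\le L\|a\|$ for all $a$. If $qr\ge C_Ln$, then w.o.p.*
$$\Big\|\sum_i\lambda_i\sigma_iz_i^T\Big\|_F^2\ge \frac{qr}2\|\lambda\|^2\quad\text{for all }\lambda.$$

**Proposition 3.2.** *In either setting of Theorem 2.1, suppose also that $P\le d/4$. With the probability stated there, every $\lambda$ satisfies $\max_D\|X^TD\lambda\|\ge\sqrt d\,\|\lambda\|/C$, where $D$ ranges over the sampled patterns.*

## 4. Extension to the Constrained Problem

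**Definition 4.1.** The sharpness $\mathrm{sh}(\mathcal K)$ of a cone is the least $S$ such that $\|a\|\le S\max_{u\in\mathcal K,\|u\|\le1}|a^Tu|$ for all $a$.

By duality, this is the sharpness of Kim and Pilanci maximized over directions. We bound it through the classical duality between normal and generating cones, due to Grosberg and Krein.

**Lemma 4.2.** *Let $\mathcal K=\{u:\tilde Xu\ge0\}$. If $\|\tilde X^T\mu\|\le M\|\tilde X^T\nu\|$ whenever $0\le\mu\le\nu$, then $\mathrm{sh}(\mathcal K)\le1+2M$.*

**Theorem 4.3.** *Assume (G), and let $D$ be the pattern of a fixed unit vector $g$. With probability at least $1-Ce^{-d/C}$:*

*(i) $\mathrm{sh}(\mathcal K_D)\le Cc$.*

*(ii) Every unit vector in $\mathcal K_D$ lies within $C/c$ of the line $\mathbb Rg$. In particular, $\mathrm{sh}(\mathcal K_D)\ge c/C$.*

The earlier bound was $O(c^{3/2}\sqrt{\log n})$. Its logarithm is the maximum of $n$ Gaussians. We replace this maximum by a sum of squared excesses over thresholds, which concentrates.

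## 5. Choosing the Patterns From the Labels

### 5.1. Finding One Good Neuron

Define the norm $N(\lambda)=\max\{h(\lambda),\|\lambda\|_1\}$.

**Proposition 5.1.** *Assume (G). There are $\alpha=C\sqrt c$ and a polynomial-time routine for which the following holds w.o.p. over $X$. Given any $\lambda$, the routine finds, with probability at least $1-e^{-d/C}$, a unit vector $u$ with $|\lambda^T(Xu)_+|\ge N(\lambda)/\alpha$.*

The routine compares the neurons $(tI+A)g$ and $(tI-A)g$ for Gaussian $g$. Their mean outputs on $x_i$ differ by a positive multiple of $x_i^TAx_i$. Solving a linear system for $A$ thus prescribes the sign of this difference on every sample, with no approximation error.

### 5.2. From Neurons to a Relaxation

Let $\mathcal D_0$ consist of the patterns of $\lceil Cc\rceil$ Gaussian gates and their negatives. The proof of Theorem 2.1 shows that, w.o.p.,
$$\|X\|\le3\sqrt n,\qquad \gamma_{\mathcal D_0}(z)\le Cc\|z\|/\sqrt d\quad\text{for all }z. \tag{5}$$
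Given $R>0$, put $z_0=0$ and $T=\lceil c^3\rceil$. For $t=0,\dots,T-1$:

1. Apply Proposition 5.1 to $\lambda_t=y-z_t$. This gives $a_t=\pm(Xu_t)_+$ with $\lambda_t^Ta_t\ge N(\lambda_t)/\alpha$.
2. Set $z_{t+1}=(1-\eta_t)z_t+\eta_t\alpha Ra_t$, where $\eta_t=2/(t+2)$.

Let $\mathcal D(R)$ be $\mathcal D_0$ together with the patterns of the $u_t$.

**Proposition 5.2.** *Suppose (5) holds and all $T$ calls succeed. If $\min\{\gamma(z^\circ),\|z^\circ\|_\infty\}\le R$, then some $z$ satisfies $\|z-y\|\le\|z^\circ-y\|$ and $\gamma_{\mathcal D(R)}(z)\le C\sqrt c\,R$.*

## 6. Limits of Polynomial-Time Training

Random labels need total weight of order $\sqrt c$. We construct labels that look random but are almost fitted by a much lighter network. One input coordinate serves as a bias, and Gaussian smoothing suppresses the samples on which that coordinate is small.

**Proposition 6.1.** *Fix $\theta\in(0,1)$ and an integer $M\ge2$. Let $d=k^M$, $n=\lceil d^{1+\theta}\rceil$ and $\beta=\sqrt{nd}$, and let the integer $\kappa$ be large in terms of $M$. In polynomial time, the samples in (H) can be turned into $(X,y)$, with $X$ Gaussian up to total variation $o(1)$, such that for large $k$:*

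- *in the null case, $p^*\ge n/C$ with probability at least $0.9$;*
- *in the planted case, $p^*\le C\beta k^{10}$ with probability $1-o(1)$.*

## 7. Conclusion

The Gaussian relaxation has worst-case ratio $\Theta((n/d)^{3/2})$. Label-dependent patterns reduce the exponent to $1/2$, which is optimal under (H). The hardness result needs $n/d$ to grow polynomially, so it does not rule out an approximation scheme for fixed $n/d$. We also leave open the range $n\gg d^2$, and we have not optimized constants.

## A. Useful Lemmas

Standard scalar concentration inequalities are used freely. Under (G) we have $\sqrt n\le d$, so polynomially many events that each fail with probability $Ce^{-d/C}$ hold together w.o.p.

**Lemma A.1** (Gaussian singular values). *For a standard Gaussian $k\times d$ matrix, with probability at least $1-2e^{-t^2/2}$, all singular values lie in $[\sqrt d-\sqrt k-t,\ \sqrt d+\sqrt k+t]$.*

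**Lemma A.2** (Liaw et al., Theorem 1.4). *Let $G\in\mathbb R^{n\times r}$ and $\xi\in\mathbb R^n$ be standard Gaussian, and let $T\subset\mathbb R^n$ be bounded. With probability at least $1-e^{-t^2}$,*
$$\sup_{\nu\in T}\big|\|G^T\nu\|-\sqrt r\|\nu\|\big|\le C_1\Big(\mathbb E\sup_{\nu\in T}\xi^T\nu+t\sup_{\nu\in T}\|\nu\|\Big).$$

**Lemma A.3** (Adamczak et al., special case of Theorem 3.3). *Let $\phi_1,\dots,\phi_n\in\mathbb R^Q$, $Q\ge n$, be independent and centered, with $\|a^T\phi_i\|_{\psi_1}\le L$ for all unit $a$. With probability at least $1-Ce^{-\sqrt n/C}-2\,\mathbb P(\max_i|\|\phi_i\|^2/Q-1|\ge\frac14)$, every unit $\lambda$ satisfies*
$$\Big|\frac1Q\Big\|\sum_i\lambda_i\phi_i\Big\|^2-1\Big|\le\frac14+C(L+2)^2\sqrt{n/Q}\,\log\big(e\sqrt{Q/n}\big).$$

**Lemma A.4** (Matrix Chernoff; Tropp). *If the $n\times n$ matrices $0\preceq Y_j\preceq RI$ are independent and $\sum_j\mathbb EY_j\succeq\mu I$, then $\sum_jY_j\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8R)}$.*

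**Lemma A.5** (Contraction; Ledoux & Talagrand). *For fixed vectors $v_i$ and independent uniform signs $\epsilon_i$,*
$$\mathbb E\sup_{\|u\|\le1}\Big|\sum_i\epsilon_i(v_i^Tu)_+\Big|\le2\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$

## B. Proofs in Section 3

**Proof of Lemma 3.1.** Let $\phi_i=\sigma_iz_i^T$, which is centered, and let $\|W\|_F=1$. Then $\langle W,\phi_i\rangle$ has the law of $\|W^T\sigma_i\|$ times an independent standard Gaussian. The quantity $\|W^T\sigma_i\|^2$ is a convex combination of terms $(a^T\sigma_i)^2$ with $a$ unit. By Jensen's inequality, $\|W^T\sigma_i\|$ has $\psi_2$ norm at most $L$, so $\|\langle W,\phi_i\rangle\|_{\psi_1}\le CL$.

Also, $\|\phi_i\|_F^2/(qr)=\|z_i\|^2/r$ is within $1/4$ of $1$ except with probability $2e^{-d/C}$. Apply Lemma A.3 with $Q=qr$. ∎

**Proof of Proposition 3.2.** Let $\Gamma\in\mathbb R^{P\times d}$ have the independent gates as rows. By Lemma A.1, its singular values lie in $[\sqrt d/4,2\sqrt d]$ w.o.p. Condition on such a $\Gamma$.

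Put $\sigma_i=\mathrm{sign}(\Gamma x_i)$. Let $z_i\in\mathbb R^r$, $r=d-P$, be the projection of $x_i$ onto $\ker\Gamma$, written in an orthonormal basis. These $2n$ vectors are independent.

*The $\sigma_i$ are subgaussian.* In law, $\Gamma x_i/\sqrt d=\xi/4+\zeta$, where $\xi$ is standard Gaussian and $\zeta$ is an independent centered Gaussian with covariance at most $4I$. Given $\zeta$, the coordinates of $\sigma_i$ are independent. So $a^T\sigma_i-\mathbb E[a^T\sigma_i\mid\zeta]$ has $\psi_2$ norm at most $C\|a\|$, by Hoeffding's inequality. The conditional mean is $\sum_ja_j(2\Phi(4\zeta_j)-1)$, with $\Phi$ the normal distribution function. It is odd and $C\|a\|$-Lipschitz in $\zeta$, so Gaussian concentration gives it the same bound.

*Paired gates.* By Lemma 3.1,
$$\sum_j\|X^T(2D_j-I)\lambda\|^2=\Big\|\sum_i\lambda_i\sigma_ix_i^T\Big\|_F^2\ge\frac{Pr}2\|\lambda\|^2.$$
Since $2D_j-I=D_j-(I-D_j)$, the claim follows.

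*Unpaired gates.* Choose $\eta\in(0,1/2)$ with binary entropy $\varepsilon/(1+\varepsilon)$. Call $\sigma_i$ *balanced* if each sign occurs at least $\eta P$ times. Before conditioning, $\sigma_i$ is uniform on $\{\pm1\}^P$. Hence all $\sigma_i$ are balanced except with probability $2n2^{-P/(1+\varepsilon)}$.

Let $\Pi$ project onto $\mathbf 1^\perp$. A balanced vector has $\|\Pi\sigma_i\|^2\ge2\eta P$. Put $\sigma_i'=\sqrt P\,\Pi\sigma_i/\|\Pi\sigma_i\|$ if $\sigma_i$ is balanced, and $\sigma_i'=\sigma_i$ otherwise. Then
$$|a^T\sigma_i'|\le(2\eta)^{-1/2}|(\Pi a)^T\sigma_i|+|a^T\sigma_i|,$$
so Lemma 3.1 applies to the $\sigma_i'$ given $\Gamma$. When its conclusion holds and all $\sigma_i$ are balanced,
$$
\sum_j\|X^TD_j\lambda\|^2=\Big\|\sum_i\lambda_i\frac{\mathbf 1+\sigma_i}2x_i^T\Big\|_F^2\ge\frac14\Big\|\sum_i\lambda_i\Pi\sigma_iz_i^T\Big\|_F^2\ge\frac{\eta Pr}4\|\lambda\|^2.\qquad∎
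$$

## C. Proofs in Section 4

**Proof of Lemma 4.2.** Let $s=\max_{u\in\mathcal K,\|u\|\le1}|a^Tu|$. The polar of $\mathcal K$ is $\{-\tilde X^T\mu:\mu\ge0\}$. Moreau's decomposition gives
$$a=v-\tilde X^T\mu,\qquad -a=v'-\tilde X^T\mu',$$
where $\mu,\mu'\ge0$ and $v,v'$ are the projections of $\pm a$ onto $\mathcal K$. Both projections have norm at most $s$. Adding the two equations gives $\|\tilde X^T(\mu+\mu')\|\le2s$. Therefore $\|a\|\le s+\|\tilde X^T\mu\|\le s+2Ms$. ∎

**Proof of Theorem 4.3.** Rotate so that $g=e_1$. Then $\tilde X=(2D-I)X=[\,b\ \ G\,]$, where $b$ has i.i.d. half-normal entries and $G\in\mathbb R^{n\times r}$, $r=d-1$, is an independent standard Gaussian matrix.

(i) Let $L$ be a large constant. Put $w_i=Lcb_i$ and $\phi(s)=\mathbb E(|\xi_1|-s)_+^2$, which lies in $[0,1]$ for $s\ge0$. The density of $b_i$ is at most $1$, and $\int_0^\infty\phi=\mathbb E|\xi_1|^3/3\le1$. So $\mathbb E\phi(w_i)\le1/(Lc)$. By Chernoff's bound, except with probability $e^{-d/(3L)}$,
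$$\sum_i\phi(w_i)\le t^2,\qquad t:=\sqrt{2d/L}.$$

Condition on such a $b$, and let $T=\{\nu:t\|\nu\|+\sum_iw_i|\nu_i|\le1\}$. Since
$$\xi^T\nu\le\sum_iw_i|\nu_i|+\|(|\xi|-w)_+\|\,\|\nu\|,$$
we have $\mathbb E\sup_T\xi^T\nu\le2$. Also $\sup_T\|\nu\|\le1/t$. Choose $L$ so that $3C_1t\le\sqrt r/2$. By Lemma A.2 and homogeneity, except with probability $e^{-2d/L}$,
$$\big|\|G^T\nu\|-\sqrt r\|\nu\|\big|\le\tfrac12\sqrt r\|\nu\|+Cc\,b^T\nu\quad\text{for all }\nu\ge0.$$
For $0\le\mu\le\nu$, use the upper estimate at $\mu$ and the lower estimate at $\nu$:
$$
\|\tilde X^T\mu\|\le\tfrac32\sqrt r\|\nu\|+Cc\,b^T\nu\le3\|G^T\nu\|+Cc\,b^T\nu\le Cc\|\tilde X^T\nu\|.
$$
Lemma 4.2 now gives (i).

(ii) Let $L=2800$. We may assume $c\ge L$, as the claim is otherwise trivial. Since $\mathbb P(b_i\le s)\ge s/2$ for $s\le1$, the set $J=\{i:b_i\le L/c\}$ has $|J|\ge700d$ except with probability $e^{-d}$.

Symmetrization, Lemma A.5 and Gaussian concentration show that, except with probability $e^{-d/2}$,
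$$\inf_{\|v\|=1}\sum_{i\in J}(-Gv)_{i,+}\ge\frac{|J|}{\sqrt{2\pi}}-5\sqrt{|J|d}\ge\frac{|J|}5.$$
If $(u_1,v)\in\mathcal K_D$ is a unit vector, then $-(Gv)_i\le u_1b_i\le L/c$ for $i\in J$. Hence $\|v\|\le5L/c$. Taking $a\perp g$ in Definition 4.1 gives the lower bound on sharpness. ∎

## D. Proofs in Section 5

**Proof of Proposition 5.1.** Put $s_k=\sqrt d+\sqrt{k\log(en/k)}$. Let $k_0$ be the largest power of two not exceeding $d/(C_2c)$, where $C_2$ is a large constant. By (G), $k_0\ge1$. The following hold w.o.p.

- (E1) $\|X_S\|\le Cs_k$ whenever $|S|\le k\le n$.
- (E2) The singular values of $X_S$ lie in $[\sqrt d/2,2\sqrt d]$ whenever $|S|\le k_0$.
- (E3) $\|\sum_i\nu_ix_ix_i^T\|_F\ge d\|\nu\|/C$ for all $\nu$.

The first two follow from Lemma A.1 and a union bound, since $k_0\log(en/k_0)/d$ is small when $C_2$ is large. For (E3), split $x_i=(x_i',x_i'')$ with $x_i'\in\mathbb R^q$, $q=\lfloor d/2\rfloor$. Apply Lemma 3.1 to the off-diagonal block, with $\sigma_i=\sqrt q\,x_i'/\|x_i'\|$ and $z_i=x_i''$, and use that $\min_i\|x_i'\|\ge\sqrt q/2$ w.o.p.

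*The routine.* Assume $\lambda\ne0$, and order the samples so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Write $f(u)=\lambda^T(Xu)_+$ and $H=\{1,\dots,k_0\}$. Among the powers of two in $[k_0,n]$, choose $k$ to maximize $k|\lambda_k|\sqrt d/s_k$, and call the maximum $\omega$.

Let $A$ be the symmetric matrix of least Frobenius norm with
$$x_i^TAx_i=\mathrm{sign}(\lambda_i)\,\|x_i\|^2\,\mathbb 1[i\le k]\qquad(i\le n).$$
By (E2) and (E3), it exists and $\|A\|_F\le C\sqrt k$. Put $t=s_k/\sqrt d$ and $B_\pm=tI\pm A$.

The candidates are the two vectors $X_H^\dagger(\pm\lambda_H)_+$, and the vectors $B_\pm g$ for $n$ independent standard Gaussian $g$. Normalize the nonzero candidates and return the one with the largest $|f|$.

*The coordinates outside $H$.* Let $j\in[k_0,n]$ be a power of two. By (E1), the restriction of $\lambda$ to the indices in $(j,2j]$ has $N$-norm at most
$$Cs_j\sqrt j\,|\lambda_j|\le\frac{C\omega s_j^2}{\sqrt{jd}}\le C\omega\Big(\sqrt{d/j}+\sqrt{j/d}\,\log(en/j)\Big).$$
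Summing over $j$ gives
$$N(\lambda_{H^c})\le C\omega\big(\sqrt{d/k_0}+\sqrt{n/d}\big)\le C\sqrt c\,\omega. \tag{6}$$

*Case 1: $N(\lambda_{H^c})\le N(\lambda)/20$.* By (E2) and $k_0\le d$,
$$\tfrac{19}{20}N(\lambda)\le N(\lambda_H)\le2\sqrt d\|\lambda_H\|.$$
For one sign, $\mu=(\pm\lambda_H)_+$ has $\|\mu\|\ge\|\lambda_H\|/\sqrt2$. The candidate $u=X_H^\dagger\mu$ satisfies $X_Hu=\mu$ and $\|u\|\le2\|\mu\|/\sqrt d$. Therefore
$$\frac{|f(u)|}{\|u\|}\ge\frac{\sqrt d\|\mu\|}2-\frac{N(\lambda)}{20}\ge\frac{N(\lambda)}{10}.$$

*Case 2: $N(\lambda_{H^c})>N(\lambda)/20$.* By (6), $\omega\ge N(\lambda)/(C\sqrt c)$. Let $r_i=\|B_+x_i\|+\|B_-x_i\|$, so that $0<r_i\le4s_k+2\|Ax_i\|$. By (E1),
$$\sum_{i\le k}r_i\le4ks_k+2\sqrt k\,\|X_{\{1,\dots,k\}}\|\,\|A\|_F\le Cks_k.$$
Cauchy–Schwarz then gives $\sum_{i\le k}1/r_i\ge k/(Cs_k)$. Now use $\mathbb E(v^Tg)_+=\|v\|/\sqrt{2\pi}$ and $\|B_+x_i\|-\|B_-x_i\|=4t\,x_i^TAx_i/r_i$:
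$$
\mathbb E[f(B_+g)-f(B_-g)]=\frac{4t}{\sqrt{2\pi}}\sum_{i\le k}\frac{|\lambda_i|\|x_i\|^2}{r_i}\ge\frac{k|\lambda_k|\sqrt d}C=\frac{\omega s_k}C.
$$
Put $F=\|B_+\|_F+\|B_-\|_F\le Cs_k$. The expectation above is at least $2\omega F/C_3$ for an absolute constant $C_3$.

Let $\mathcal E$ be the event that $|f(B_\pm g)|>(\omega/C_3)\|B_\pm g\|$ for at least one sign. The complement of $\mathcal E$ contributes at most $\omega F/C_3$ to the expectation. By Cauchy–Schwarz, $\mathcal E$ contributes at most $N(\lambda)F\sqrt{\mathbb P(\mathcal E)}$. Hence
$$\mathbb P(\mathcal E)\ge\Big(\frac{\omega}{C_3N(\lambda)}\Big)^2\ge\frac1{Cc}.$$
One of the $n$ trials lands in $\mathcal E$ except with probability $e^{-d/C}$. The output then has $|f|\ge\omega/C_3\ge N(\lambda)/(C\sqrt c)$. ∎

**Proof of Proposition 5.2.** Put $e_t=\frac12\|z_t-y\|^2-\frac12\|z^\circ-y\|^2$ and $\Delta=6\alpha R\sqrt n$. By construction, $\gamma_{\mathcal D(R)}(z_t)\le\alpha R$ and $\|\alpha Ra_t-z_t\|\le\Delta$.

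We have $\lambda_t^T(\alpha Ra_t)\ge RN(\lambda_t)\ge\lambda_t^Tz^\circ$, and convexity gives $\lambda_t^T(z^\circ-z_t)\ge e_t$. Expanding the square,
$$e_{t+1}\le(1-\eta_t)e_t+\eta_t^2\Delta^2/2.$$
Induction gives $e_T\le2\Delta^2/(T+2)$, so $\|z_T-y\|\le\|z^\circ-y\|+2\Delta/\sqrt T$.

Move $z_T$ toward $y$ by at most $2\Delta/\sqrt T$, reaching a point $z$ with $\|z-y\|\le\|z^\circ-y\|$. By (5),
$$\gamma_{\mathcal D_0}(z-z_T)\le\frac{Cc\Delta}{\sqrt{dT}}\le C\alpha R.$$
Subadditivity of the gauge completes the proof. ∎

## E. Proofs in Section 6

**Proof of Proposition 6.1.** *Construction.* Generate the rows $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-k-1}$ independently, as follows. Draw $x_0$ and $x''$ as standard Gaussians, and put $s=\|x''\|/\sqrt d$. If $|x_0|\notin[1/k,k]$, draw $x'$ as a standard Gaussian and use the label $0$.

Otherwise let $\tau=k^4/x_0^2\in[k^2,k^6]$ and $j=\lceil\tau\rceil$. Add $j$ fresh samples to get $(a,b)$, with $b$ taken modulo $1$. Accept with probability $\exp(-\|a\|^2(1/\tau-1/j)/2)$, and otherwise repeat.

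A trial succeeds with probability $(\tau/j)^{k/2}\ge1/2$, so stopping after $k$ trials per row costs $o(1)$ in total variation. The accepted $a$ has law $\mathcal N(0,\tau I_k)$. Set
$$x'=x_0a/k^2,\qquad y=|x_0|\,e^{-2\pi^2s^2/x_0^2}\cos(2\pi b).$$
Given $x_0$ and $x''$, the vector $x'$ is standard Gaussian, as required.

*Null case.* Here $b$ is uniform and independent of $x$, so the labels are independent and symmetric given $X$. Since $|y_i|\le|x_{i,0}|$, Lemma A.5 gives $\mathbb Eh(y)\le C\sqrt{nd}$. Each $|y_i|$ exceeds $1/C$ with probability at least $1/C$, so $\|y\|^2\ge n/C$ with probability $1-o(1)$. Markov's inequality and (4) with $\lambda=y$ give the claim.

*Planted case.* With $v=k^{5/2}w$, we have $b=v^Tx'/x_0+e\bmod1$. Here $e$ is a centered Gaussian with standard deviation at most $k^{3-\kappa}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Psi(t)=\chi(t/k^5)\cos(2\pi t)$. Since $\Psi$ has compact support, $\Psi(t)=\frac12\int\Psi''(r)|t-r|\,dr$. For standard Gaussian $g$ and $\xi$, define
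$$
F(x)=\frac12\,\mathbb E_g\int\Psi''(r)\,\Big|v^Tx'+\frac{g^Tx''}{\sqrt d}-rx_0\Big|\,dr=|x_0|\ \mathbb E_\xi\Psi\Big(\frac{v^Tx'+s\xi}{x_0}\Big).
$$
We have $\gamma(|Xu|)\le2\|u\|$, and $\Psi''$ is bounded and supported in $[-2k^5,2k^5]$. So $z=(F(x_i))_i$ satisfies $\gamma(z)\le Ck^{10}$.

With probability $1-o(1)$, all rows have $|x_0|\le k$, $|w^Tx'|\le k$, $s\in[1/2,2]$ and $|e|\le k^{4-\kappa}$. There are then two kinds of rows.

- Suppose $|x_0|\ge1/k$. The argument of $\Psi$ lies in $[-k^5,k^5]$ whenever $|\xi|\le k$. Since $\mathbb E\cos(2\pi(t+\sigma\xi))=e^{-2\pi^2\sigma^2}\cos(2\pi t)$, we get $|F(x)-y|\le Cke^{-k^2/2}+Ck^{5-\kappa}$.
- Suppose $|x_0|<1/k$, so that $y=0$. The argument of $\Psi$ has a Gaussian density $\varphi$ with standard deviation at least $k/2$. The $\kappa$-th derivative of $\chi(t/k^5)\varphi(t)$ therefore has $L^1$ norm at most $C_\kappa k^{-\kappa}$. Integrating by parts $\kappa$ times against $\cos(2\pi t)$ gives $|F(x)|\le C_\kappa k^{-\kappa}$.

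Thus $\|z-y\|^2\le C_\kappa nk^{10-2\kappa}=o(1)$ for $\kappa\ge M+6$, and $p^*\le C\beta k^{10}$. ∎

## F. Proof of the Main Theorems

**Proof of Theorem 2.1.** If $P>d/4$, keep only the first $\lfloor d/4\rfloor$ gates. By (G) this is still at least $Cc$, and the resulting failure probability is absorbed in $Ce^{-\sqrt n/C}$.

By Theorem 4.3, w.o.p. all retained cones have sharpness at most $Cc$. Proposition 3.2 then gives, for all $\lambda$,
$$h_{\mathcal D}(\lambda)\ge\frac{\max_D\|X^TD\lambda\|}{Cc}\ge\frac{\sqrt d}{Cc}\|\lambda\|.$$
Since $\|X\|\le3\sqrt n$ w.o.p., (3) proves the theorem. It also proves (5). ∎

**Proof of Theorem 2.2.** (a) One neuron fits $y$, so $p^*\le\beta$. Let $m_0$ be the median of $|\xi|$ for standard Gaussian $\xi$. Put $\psi(t)=\mathrm{sign}(|t|-m_0)$ and $\lambda_i=\psi(x_{i1})$. Then $\|\lambda\|^2=n$, and
$$\mathbb E\psi(\xi)\xi_+=\tfrac12\mathbb E\big||\xi|-m_0\big|>0.$$
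So $\lambda^Ty\ge n/C$ except with probability $e^{-n/C}$.

Fix one gate, normalized to a unit vector $g$, and let $\rho=g_1$. Except with probability $2e^{-d/(8c^2)}$, we have $|\rho|\le1/(2c)$. Since $\psi$ is even and centered, its Hermite expansion starts at degree two. Hence
$$q(\rho):=\mathbb E[\lambda_i(x_i^Tg)_+]=\sum_{l\ge2}a_l\rho^l,\qquad\sum_l|a_l|\le1.$$
Differentiating $u\mapsto\|u\|\,q(u_1/\|u\|)$ at $g$ gives
$$\mathbb E\big[\lambda_i\mathbb 1[x_i^Tg\ge0]\,x_i\big]=q(\rho)g+q'(\rho)(e_1-\rho g),$$
which has norm at most $3|\rho|$.

Apply subgaussian concentration to both sums, using a net for the vector-valued one. Except with probability $Ce^{-d/(Cc^2)}$,
$$|\lambda^T(Xg)_+|\le n\rho^2+nc^{-3/2},\qquad\|X^TD\lambda\|\le3n|\rho|+C\sqrt{nd}\le Cn/\sqrt c.$$
By Theorem 4.3(ii), each unit $u\in\mathcal K_D$ equals $tg+v$ with $|t|\le1$ and $\|v\|\le C/c$. So $|\lambda^TDXu|\le Cnc^{-3/2}$. A union bound over the gates and (4) give
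$$p(\mathcal D_P)\ge\min\{n,\beta c^{3/2}\}/C=\beta c^{3/2}/C.$$

(b) By (5), $\gamma$ is finite everywhere w.o.p., so $p^*\le\beta\gamma(y)\to0$ for every $y$. It suffices to show that the outputs of the relaxation lie in a proper subspace, and to take $y$ outside it. If $P<c$, this follows from $Pd<n$.

If $P\le(1-\varepsilon)\log_2n$, the gate matrix satisfies $\|\Gamma\Gamma^T/d-I\|=o(1)$ with probability $1-o(1)$. Comparing Gaussian densities gives
$$\mathbb P(\Gamma x_i<0\mid\Gamma)\ge(2+o(1))^{-P}\ge n^{-1+\varepsilon-o(1)}.$$
These events are independent given $\Gamma$. So with probability $1-o(1)$ some sample is inactive in every pattern, and its output is always zero. ∎

**Proof of Theorem 2.3.** After doubling $K$ we may take $k$ even. The hypothesis gives $k\le d\le n\le Kk$ and $\|X\|^2\le1.1(K+1)d$.

*The mean kernel.* Let $\rho_{ij}$ be the cosine of the angle between $x_i$ and $x_j$. Every $k\times k$ principal submatrix of $(\rho_{ij})$ is within $1/4$ of $I$ in operator norm. So the $k-1$ largest off-diagonal entries of a row have squares summing to at most $1/16$. Hence
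$$\sum_{j\ne i}\rho_{ij}^4\le\frac{1+n/(k-1)^2}{256}\le\frac12,$$
and $(\rho_{ij}^4)\succeq I/2$. The matrix $\mathcal M=\mathbb E[DXX^TD]$ has entries
$$\|x_i\|\|x_j\|\Big(\frac{\rho_{ij}}4+\frac{\rho_{ij}\arcsin\rho_{ij}}{2\pi}\Big).$$
The power series in $\rho_{ij}$ has nonnegative coefficients, and the quartic one is $1/(12\pi)$. The Schur product theorem gives $\mathcal M\succeq(d/100)I$.

*Good gates.* Call $g$ *good* if $\|g\|\le\sqrt d/\eta$ and $J=\{i:|x_i^Tg|<\eta\|x_i\|\}$ has at most $k/2$ elements. By Markov's inequality, $g$ is bad with probability at most $\eta^2+2K\eta$. For small $\eta=\eta(K)$, therefore,
$$\mathbb E\big[\mathbb 1[g\text{ good}]\,DXX^TD\big]\succeq(d/200)I.$$
By Lemma A.4, with probability at least $1-\delta$, every $\lambda$ has a good sampled gate with $\|X^TD\lambda\|\ge\sqrt d\|\lambda\|/20$.

*Their cones.* Fix a good $g$, put $\tilde X=(2D-I)X$, and let $\nu\ge0$. Pairing with $g/\|g\|$ gives $\|\tilde X^T\nu\|\ge0.9\eta^2\|\nu_{J^c}\|_1$. Cut $J^c$ into blocks $S_1,S_2,\dots$ of size $k/2$, in decreasing order of $\nu_i$, the last possibly smaller. Then
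$$\sum_{l\ge2}\|\nu_{S_l}\|\le\sqrt{2/k}\,\|\nu_{J^c}\|_1,\qquad\sqrt{0.9d}\,\|\nu_{J\cup S_1}\|\le\|\tilde X^T\nu\|+\sqrt{1.1d}\sum_{l\ge2}\|\nu_{S_l}\|.$$
Together these give $\sqrt d\|\nu\|\le C_K\|\tilde X^T\nu\|$. For $0\le\mu\le\nu$ it follows that
$$\|\tilde X^T\mu\|\le\|X\|\|\nu\|\le C_K\|\tilde X^T\nu\|.$$
By Lemma 4.2, good cones have sharpness at most $C_K$. So $h_{\mathcal D_P}\ge\sqrt d\,\|\cdot\|/C_K$, and (3) applies. ∎

**Proof of Theorem 2.4.** Assume $y\ne0$. By Markov's inequality, w.o.p. over $X$, (5) holds w.o.p. over the gates. It gives $p^*\le p(\mathcal D_0)\le Cc^{3/2}p^*$.

Hence one of the values $R=2^{-j}p(\mathcal D_0)/\beta$, $0\le j\le\log_2(Cc^{3/2})$, lies in $[p^*/\beta,2p^*/\beta]$. Run Section 5.2 for each of these values and for $R=\|y\|_\infty$, and return the set with the least $p(\mathcal D(R))$. Solving each second-order cone program within a factor two changes only the constants.

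There are polynomially many calls to Proposition 5.1, each with fresh randomness, so all succeed w.o.p. Apply Proposition 5.2 twice.

- With $z^\circ$ the optimal output, which has $\gamma(z^\circ)\le p^*/\beta$, we get $p(\mathcal D)\le C\sqrt c\,p^*$.
- With $z^\circ=y$, we get $p(\mathcal D)\le C\sqrt c\,\beta\|y\|_\infty$.

For random signs, Lemma A.5 gives $\mathbb E_yh(y)\le2\|X\|_F\le6\sqrt{nd}$. The function $h$ is convex and $3\sqrt n$-Lipschitz, so Talagrand's concentration inequality gives $h(y)\le C\sqrt{nd}$ w.o.p. By (4) with $\lambda=y$, we have $p^*\ge\min\{n,\beta\sqrt c\}/C$. On the other hand, $p(\mathcal D)\le\min\{n/2,C\beta\sqrt c\}$. ∎

**Proof of Theorem 2.5.** Suppose such an algorithm exists. Run it on the instance of Proposition 6.1 with $M>10/(\theta\varepsilon)$, and evaluate the objective of its output. In the planted case, with probability at least $0.8$, this value is at most
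$$Cc^{1/2-\varepsilon}\beta k^{10}=Cn\,k^{10}c^{-\varepsilon}=o(n).$$
In the null case, with probability at least $0.9$, every network has objective at least $n/C$. Comparing the value with $n/C$ distinguishes the two cases in $\mathrm{poly}(k)$ time, contradicting (H). ∎
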